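\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\nuc}[1]{\|#1\|_{S_1}}
\newcommand{\op}[1]{\|#1\|_{S_\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Cheap Updates for Spectral Descent:\\ A Linear-Time Rule and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic spectral descent (SSD) trains a Restricted Boltzmann Machine by moving its $m\times n$ weight matrix, $m\ge n$, along the polar factor of the gradient. To avoid a full singular value decomposition, it has been proposed to use a rank-$M$ decomposition together with a normalized residual. We determine what this shortcut loses and how far it can be improved. It retains a fraction $\Theta(M/n)$ of the guaranteed progress of an exact step, and no rule based on $M$ matrix--vector products retains more. A different rule, which folds the gradient into a random block-circulant matrix, retains the same fraction with $O(mn+mM^2)$ operations in place of $O(mnM)$. In linear time it retains $n^{-1/2}$ in place of $n^{-1}$. We prove that this trade-off is optimal up to absolute constants among rules that combine adaptive matrix--vector products, free linear transformations and one layer of arbitrary nonlinear maps on tiles. For descent methods built on such rules, the lower bound also holds for the number of iterations.
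\end{abstract}

\section{Introduction}

The loss of a layered model is often better described by the Schatten-$\infty$ norm of a change in the weights than by its Frobenius norm. Stochastic spectral descent (SSD) exploits this for the Bernoulli Restricted Boltzmann Machine (RBM) \cite{ssd}, and Fan \cite{fan} extended it to Gaussian inputs. Its price is a singular value decomposition (SVD) in every iteration. For an $m\times n$ weight matrix with $m\ge n$, this takes order $mn^2$ operations.

The remedy offered in \cite{fan}, which goes back to \cite{psd}, is to orthogonalize the leading $M$ singular directions of the gradient and divide the remainder by its spectral norm. It is asserted there, without a bound, that little performance is lost. The factorization can be accelerated by sketching \cite{hmt}, but multiplying its factors out into a dense update still takes order $mnM$ classical operations. This leaves two questions: how much progress does the shortcut retain, and how much could be retained at the same cost?

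We show that the shortcut retains a fraction $\Theta(M/n)$ in the worst case. The additional iterations therefore cancel the saving, for every $M$. We then construct a \emph{folded} update that retains order $\sqrt{M/n}$ at the same cost. At its best setting it runs in linear time, and it lowers the worst-case total arithmetic spent on updates by a factor $\sqrt n$. Finally we prove a matching lower bound for a class of rules that contains randomized low-rank updates, entrywise and rowwise normalization, and blockwise orthogonalization in any basis. The proof rests on a normal approximation for arbitrary linear measurements of a random low-rank matrix. Its error term for a block is proportional to the cost of an SVD of that block.

\subsubsection*{Related Works}

The closest works are \cite{fan,psd}. The same polar step is used by Muon \cite{muon}, and its cost is commonly reduced by low-rank orthogonalization \cite{dion,lowrank} or blockwise orthogonalization \cite{muonbp}. Truncated spectral descent is analyzed in \cite{yang}, and the effect of Newton--Schulz approximation on quadratics in \cite{shulgin}. For the basic low-rank and blockwise rules, the guaranteed progress is proportional to the cost (Table~\ref{tab}). We are not aware of an earlier rule that improves on this proportion by a power of $n$.

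Li and Woodruff \cite{lw} estimate the \emph{value} of the nuclear norm within a factor of about $\sqrt{n/b}$ from a two-sided $b\times b$ sketch, and accurate estimates of the value are studied in \cite{musco}. Descent requires a matrix that attains the value. We obtain one from $n/b$ mutually orthogonal sketches, computed together in linear time. Averaging along diagonals is the circulant approximation of Chan \cite{chan}, and the second-moment calculation in Lemma~\ref{lem:sketch} is the usual one for CountSketch \cite{nn}.

Our lower bound borrows two techniques. Conditioning a Gaussian matrix on adaptive queries is standard in matrix--vector lower bounds \cite{bhsw}; see \cite{zhang} for recent bounds on low-rank approximation. Controlling a smoothed distribution through its Stein kernel is taken from \cite{lnp}. Our choice of kernel splits each matrix into a row part and a column part, as in the noncommutative Khintchine inequality \cite{lpp}.

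\section{Preliminaries}

\subsection{Schatten Norms}

For an RBM with $N_v$ visible and $N_h$ hidden units, put $m=\max\{N_v,N_h\}$ and $n=\min\{N_v,N_h\}$. After transposing and padding with zeros, we assume that the weights lie in $\R^{m\times n}$ and that $m\ge n\ge16$ are powers of two.

If $G$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, then $\nuc G=\sum_i\sigma_i$ and $\op G=\sigma_1$. These norms are dual under $\ip GD=\tr(G^\top D)$. For a compact SVD $G=U\Sigma V^\top$, let $\polar(G)=UV^\top$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. As in \cite{fan}, an SVD of size $a\times b$, $a\ge b$, is counted as $O(ab^2)$ operations. All implied constants are absolute.

\subsection{SSD with an Approximate Direction}

SSD is derived from an upper bound on the loss. After rescaling the loss, it reads
\begin{equation}\label{eq:smooth}
\loss(W+U)\le\loss(W)+\ip{\nabla\loss(W)}U+\tfrac12\op U^2 .
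\end{equation}
Bounds of this form for RBMs are the subject of \cite{ssd,fan}. Here we take \eqref{eq:smooth} as the hypothesis. With $G=\nabla\loss(W)$, the exact update is $W\leftarrow W-\Delta$ with $\Delta=\nuc G\polar(G)$. It lowers the loss by at least $\frac12\nuc G^2$.

A randomized rule $G\mapsto D$ has \emph{quality} $q$ if, for every $G$,
\[
\E\op D^2\le1\qquad\text{and}\qquad\E\ip GD\ge q\nuc G .
\]
Every iteration uses the exact gradient and fresh randomness. Write $\delta=\loss(W_0)-\inf\loss$, and let $\tau$ be the first $t$ with $\nuc{\nabla\loss(W_t)}<\epsilon$. The usual descent argument shows that $q^2$ is the fraction of progress retained.

\begin{lem}\label{lem:descent}
If $D$ has quality $q>0$, the step $\Delta=q\nuc GD$ lowers the expected loss by at least $\frac12q^2\nuc G^2$, and $\E\tau\le2\delta/(q^2\epsilon^2)$. If $\op D\le1$ always, the same holds for the step $\Delta=\ip GD\,D$.
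\end{lem}

\subsection{Products and Tiles}\label{sec:model}

We now define the rules to which the lower bound applies. A linear subspace $\mathcal V\subseteq\R^{m\times n}$ has \emph{width} at most $b$ if one of the following holds:
\begin{itemize}
\item the columns of all matrices in $\mathcal V$ lie in one subspace of dimension at most $b$;
\item the rows of all matrices in $\mathcal V$ lie in one subspace of dimension at most $b$;
\item $\dim\mathcal V\le b^2$.
\end{itemize}
A \emph{tile} of size $w$ and width $b$ is a map $\phi:\R^{m\times n}\to\mathcal V$ that depends on its argument through at most $w$ linear functionals, where $\mathcal V$ has dimension at most $w$ and width at most $b$. The map is otherwise arbitrary.

Fix $\gamma\in[2,3]$. The \emph{price} of the tile is $wb^{\gamma-2}$. Thus processing an $a\times b$ block with $a\ge b$, in any pair of bases, has price $ab^{\gamma-1}$. For $\gamma=3$ this is the cost of its SVD, and for $\gamma=2$ it is the number of its entries. Intermediate values correspond to fast matrix multiplication.

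An \emph{$(M,T)$-rule} draws a random seed and proceeds in two stages.
\begin{enumerate}
\item It asks adaptively for at most $M$ products $Gx$ or $G^\top y$.
\item From the seed and the answers it chooses an affine map $\Lambda$ on $\R^{m\times n}$, and tiles $\phi_j$ of total price at most $T$ with mutually orthogonal output spaces $\mathcal V_j$. It returns
\[
D=\Lambda(G)+\sum_j\phi_j(G).
\]
\end{enumerate}
We assume that all choices are measurable and that $\E\|D\|_F^2<\infty$ for each $G$. The inputs of different tiles may overlap. Nothing is charged for $\Lambda$, for the linear functionals, or for computation on the answers from the first stage.

\section{Cheap Spectral Updates}

We first evaluate two rules and then show that no $(M,T)$-rule improves on the better of them. Proofs are in the appendices.

\subsection{Quality of the Low-Rank Update}

Let $G^{(d)}$ denote an SVD of $G$ truncated to $d$ terms. With an exact truncation, the direction used in \cite{fan} is
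\begin{equation}\label{eq:lowrank}
D=\polar(G^{(M)})+\frac{G-G^{(M)}}{\op{G-G^{(M)}}},
\end{equation}
where a zero residual is omitted.

\begin{prop}\label{prop:lowrank}
(a) For $0\le M<n$, the largest $q$ for which \eqref{eq:lowrank} has quality $q$ is
\[
\frac{2}{1+\sqrt{n/(M+1)}} .
\]
(b) For $2\le\ell\le n/2$, a randomized version of \eqref{eq:lowrank} is a $(6\ell,0)$-rule of quality $\frac1{24}\sqrt{\ell/n}$.
\end{prop}

The worst gradient in (a) has $M+1$ large singular values and a flat tail. The one large value left in the residual keeps the tail from being scaled up.

\subsection{Quality of the Folded Update}

Choose a power of two $b\le n$, and put $r=n/b$ and $a=m/r$. We view an $m\times n$ matrix as an $r\times r$ array of $a\times b$ blocks. Block indices are bit strings of length $\log_2r$, added modulo two, and $\chi_j(s)=(-1)^{j\cdot s}$.

Algorithm~\ref{alg} scrambles the gradient and averages it so that block $(s,t)$ depends only on $s+t$. The Walsh transform makes the resulting matrix block diagonal, so its polar factor requires only $r$ small SVDs.

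\begin{algorithm}[ht]
\caption{Folded $S_\infty$ Update}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent uniform signed permutation matrices $\Pi_1,\Pi_2$, and set $\tilde G=\Pi_1G\Pi_2^\top$.
\STATE Fold: $A_u=\frac1r\sum_s\tilde G_{s,s+u}$ for each $u$.
\STATE Transform: $G_j=\sum_u\chi_j(u)A_u$ for each $j$.
\STATE Orthogonalize: $O_j=\polar(G_j)$ for each $j$.
\STATE Transform back: $C_u=\frac1r\sum_j\chi_j(u)O_j$ for each $u$.
\STATE Unfold: $\tilde D_{s,t}=C_{s+t}$ and $D=\Pi_1^\top\tilde D\Pi_2$.
\STATE $W\leftarrow W-\ip GD\,D$.
\end{algorithmic}
\end{algorithm}

Call $\Phi=[I_a\ \cdots\ I_a]\,\Pi$, with $\Pi$ a uniform signed permutation matrix, a \emph{balanced sketch} with $a$ rows. Each $rG_j$ is a two-sided balanced sketch of $G$. The analysis therefore reduces to the following lemma.

\begin{lem}\label{lem:sketch}
If $\Phi$ is a balanced sketch with $a$ rows and $X$ is a fixed matrix of rank at most $d$, then
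\[
\E\nuc{\Phi X}\ge\Big(1+\frac{d+1}a\Big)^{-1/2}\nuc X .
\]
\end{lem}

\begin{thm}\label{thm:fold}
Algorithm~\ref{alg} takes $O(mn+mb^2)$ operations. Its direction always satisfies $\op D\le1$, and for every $G$ and every $d$ with $b\le d\le n$,
\[
\E\ip GD\ge\frac13\sqrt{\frac bd}\,\sum_{i\le d}\sigma_i(G).
\]
The map $G\mapsto D$ is a $(0,mb^{\gamma-1})$-rule of quality $\frac13\sqrt{b/n}$.
\end{thm}

With $b\approx\sqrt n$, the running time is linear and the quality has order $n^{-1/4}$. Taking $d=b$ shows that the same update captures a constant fraction of the sum of the leading $\sqrt n$ singular values.

\subsection{Lower Bound for All $(M,T)$-Rules}

The hard gradient is a sum $Z+\Gamma$, where $Z$ is Gaussian and $\Gamma$ has rank of order $k$. Most of the nuclear norm belongs to $Z$. A direction of bounded spectral norm cannot correlate strongly with $\Gamma$, so a good direction must correlate much more with $Z$ than with $\Gamma$. When the two summands have the same covariance, no affine map does so. The next lemma limits what a tile can do.

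\begin{lem}\label{lem:stein}
Let $Z\in\R^{m\times n}$, $X\in\R^{m\times k}$ and $Y\in\R^{n\times k}$ be independent Gaussian matrices, and let $\Gamma=XY^\top/\sqrt k$. Let $F$ be a square-integrable function of at most $p$ fixed linear functionals of $Z+\Gamma$, with values in a fixed space of dimension at most $w$ and width at most $b$. Then
\[
\big(\E\ip F{Z-\Gamma}\big)^2\le\min\Big\{\frac{4pb}k,\,2w\Big\}\,\E\|F\|_F^2 .
\]
\end{lem}

Each matrix--vector product uses up at most one unit of the rank of $\Gamma$. We compensate by starting from rank $k+M$.

\begin{lem}\label{lem:key}
Consider an $(M,T)$-rule and an integer $k\ge\max\{1,M\}$ with $mk^{\gamma-1}\ge T$. Let $G=Z+XY^\top/\sqrt k$, where $Z,X,Y$ are independent Gaussian matrices and $X,Y$ have $k+M$ columns. Put $\nu(G)^2=\op{\E[D^\top D\mid G]}$. If $\E\nu(G)^2<\infty$, then
\[
\E\ip GD\le8\sqrt{kmn}\,\big(\E\nu(G)^2\big)^{1/2}.
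\]
\end{lem}

This bounds the quality, and it also bounds the number of iterations. An \emph{$(M,T)$-method} fixes an $(M,T)$-rule and uses either the step $\Delta=D$ throughout or the step $\Delta=\nuc GD$ throughout. In the first case the rule computes its own step length. In the second, the nuclear norm is supplied for free. No normalization of $D$ is imposed. The method is \emph{safe} if one step never increases the expected value of a loss obeying \eqref{eq:smooth}. Exact SSD is safe, and so are the steps of Lemma~\ref{lem:descent}.

\begin{thm}\label{thm:lower}
Let $k\ge\max\{1,M\}$ be an integer with $mk^{\gamma-1}\ge T$.

(a) An $(M,T)$-rule of quality $q$ has $q\le14\sqrt{k/n}$.

(b) For every safe $(M,T)$-method, every $\epsilon>0$ and every $\delta\ge576\epsilon^2$, there is a convex loss obeying \eqref{eq:smooth}, with initial gap $\delta$, on which
\[
\E\tau\ge c\,\frac nk\,\frac{\delta}{\epsilon^2}.
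\]
Here $c>0$ is an absolute constant.
\end{thm}

On the same loss, exact SSD needs at most $2\delta/\epsilon^2$ iterations.

\subsection{Revisiting the Cost of Spectral Descent}

The upper and lower bounds agree over the whole range of budgets.

\begin{thm}\label{thm:main}
Suppose that $M\ge12$ or $T\ge m$, and let
\[
k_*=\min\big\{n,\ M+(T/m)^{1/(\gamma-1)}\big\}.
\]
The best quality of an $(M,T)$-rule is $\Theta(\sqrt{k_*/n})$. For $\delta\ge576\epsilon^2$, the best worst-case value of $\E\tau$ for a safe $(M,T)$-method is $\Theta\big(n\delta/(k_*\epsilon^2)\big)$.
\end{thm}

\subsubsection*{Computation complexity}

Take $\gamma=3$. Charge $mn$ for reading the gradient, $mn$ for each product, and $T$ for the tiles. Since
\[
mn(1+M)+T\ge mnM+2\sqrt{mnT}\ge m\sqrt n\,k_* ,
\]
every safe method in Theorem~\ref{thm:main} is charged $\Omega(mn^{3/2}\delta/\epsilon^2)$ in the worst case. Algorithm~\ref{alg} with $b\approx\sqrt n$ achieves this order in actual operations, without being given $\nuc G$. If $T=0$, each iteration is charged at least $mnk_*$. The total is then $\Omega(mn^2\delta/\epsilon^2)$, which is no better than with the exact SVD.

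\begin{table}[ht]
\centering
\caption{Orders of magnitude with classical arithmetic. The last column is the guaranteed total cost of the updates, in units of $\delta/\epsilon^2$.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Direction & Cost per update & $q^2$ & Total\\\hline
Exact SVD & $mn^2$ & $1$ & $mn^2$\\
$G/\|G\|_F$ & $mn$ & $1/n$ & $mn^2$\\
Rank $M$ with residual & $mnM$ & $M/n$ & $mn^2$\\
Blocks of $b$ columns & $mnb$ & $b/n$ & $mn^2$\\
Folded, $b\approx\sqrt n$ & $mn$ & $n^{-1/2}$ & $mn^{3/2}$\\\hline
\end{tabular}
\end{table}

The fourth row of Table~\ref{tab} orthogonalizes each group of $b$ columns and scales the result by $\sqrt{b/n}$. Its quality is $\sqrt{b/n}$ by the triangle inequality, with equality when $G$ has orthonormal columns.

The gain persists under fast matrix multiplication. Suppose that $b\times b$ matrices can be multiplied in $O(b^\gamma)$ operations. Newton--Schulz iteration then performs line 4 in $O(mb^{\gamma-1}\log 2b)$ operations, at the expense of a factor $4$ in quality (Appendix~\ref{app:upper}). For $m=n$ and $b\approx n^{1/(\gamma-1)}$, the total is $O(n^{3-1/(\gamma-1)}\log n)$ in the units of Table~\ref{tab}. This exponent is smaller than $\gamma$ by $(\gamma-2)^2/(\gamma-1)$.

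\subsubsection*{Discussion}

The lower bound concerns one layer of tiles, and some such restriction is necessary. With arbitrarily many layers of constant-size tiles, one could run Newton--Schulz iteration using Strassen's algorithm and violate Theorem~\ref{thm:lower}(a) for $\gamma=3$. Part (b) concerns methods without memory, so it does not cover momentum or error feedback.

All guarantees are worst-case statements under \eqref{eq:smooth}, and we report no experiments. The totals above count updates only. If a gradient costs $mnB$ with $1\le B\le n$, then $b\approx\sqrt{nB}$ gives an overall saving of order $\sqrt{n/B}$ in the bound. We also treat the gradient as an unstructured matrix. A raw contrastive divergence estimate from a small batch comes in low-rank factored form and can be orthogonalized directly. That structure is generally lost under the entrywise preconditioners suggested in \cite{fan,psd}.

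\section{Conclusion and Future Work}

The low-rank update for SSD is optimal among rules that combine matrix--vector products with an affine map, but it gives no worst-case saving over the exact SVD. Folding saves a factor $\sqrt n$, and one layer of tiles can save no more. It remains open whether memory across iterations improves this factor, and whether a comparable bound for unrestricted algorithms follows from a standard hardness assumption.

\section{Appendices}

\subsection{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \eqref{eq:smooth}, a step lowers the loss by at least $\ip G\Delta-\frac12\op\Delta^2$. For the first step, this has mean at least $\frac12q^2\nuc G^2$. For the second it is at least $\frac12\ip GD^2$, and Jensen's inequality gives the same bound. Summing over the iterations before $\tau$ gives $\frac12q^2\epsilon^2\sum_{t\ge0}\Pr(\tau>t)\le\delta$.
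\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowrank}]
(a) We have $\op D\le1$, and the direction is exact if $\sigma_{M+1}=0$. Otherwise put $d=M+1$ and scale $G$ so that $\sigma_d=1$. The number $t=1/(1+\sqrt{n/d})$ satisfies $t\le\frac12$ and $(1-2t)d=(n-d)t^2$. Hence
\begin{align*}
\ip GD-2t\nuc G&=(1-2t)\sum_{i\le d}\sigma_i+\sum_{i>d}(\sigma_i^2-2t\sigma_i)\\
&\ge(1-2t)d-(n-d)t^2=0.
\end{align*}
Equality holds when the first $d$ singular values are $1$ and the others are $t$.

(b) Draw independent Gaussian matrices $\Omega,\Omega'\in\R^{n\times2\ell}$. Let $P$ project onto the range of $G\Omega$, and put
\[
H=PG,\quad J=G-H,\quad t=\frac{\op{J\Omega'}}{\sqrt{2\ell}},\quad D=\frac13\Big(\polar(H)+\frac Jt\Big),
\]
omitting the last term if $t=0$. Both $H$ and $t$ are determined by $6\ell$ products, after which $D$ is affine in $G$.

For $J\ne0$, testing against a leading left singular vector shows that $2\ell t^2/\op J^2$ is at least a $\chi^2_{2\ell}$ variable. So $\E\op{J/t}^2\le2\ell/(2\ell-2)\le2$, and $\E\op D^2\le(1+\sqrt2)^2/9<1$.

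We use two estimates from \cite{hmt}: Proposition 10.1, and Theorem 10.6 with target rank and oversampling both equal to $\ell$. They give
\[
\E[t\mid J]\le\op J+\frac{\|J\|_F}{\sqrt{2\ell}},\qquad
\E\op J\le3\sigma_{\ell+1}(G)+\frac4{\sqrt\ell}\|G-G^{(\ell)}\|_F .
\]
Both $\ell\sigma_{\ell+1}(G)$ and $\sqrt\ell\,\|G-G^{(\ell)}\|_F$ are at most $\nuc H+\sqrt\ell\,\|J\|_F$. For the first, use the triangle inequality for the sum of the leading $\ell$ singular values. For the second, approximate $G$ by $H^{(\ell)}$ and use $\|H-H^{(\ell)}\|_F^2\le\nuc H^2/\ell$.

Put $h=\E\nuc H$ and $f=\sqrt\ell\,\E\|J\|_F$. The estimates above give $\ell\,\E t\le8(h+f)$. For $G\neq0$, Cauchy--Schwarz yields
\[
3\,\E\ip GD=h+\E\frac{\|J\|_F^2}t\ge h+\frac{f^2}{8(h+f)}\ge\frac{h+f}8 .
\]
Finally, $\nuc G\le h+\sqrt{n/\ell}\,f\le\sqrt{n/\ell}\,(h+f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
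We may assume that $X$ has rank $d$. Write $X=U\Sigma V^\top$, let $u_i^\top$ be the rows of $U$, and put $K=U^\top\Phi^\top\Phi U$. The sketch gives each coordinate an independent sign $\xi_i$ and sends it to one of $a$ buckets of equal size. Two distinct coordinates share a bucket with probability at most $1/a$. We have
\[
K=I+\sum_{i<j}\xi_i\xi_j\mathbf 1\{i,j\text{ share a bucket}\}(u_iu_j^\top+u_ju_i^\top).
\]
Thus $\E K=I$. Since $\sum_iu_iu_i^\top=I_d$,
\[
\E(K-I)^2\preceq\frac1{2a}\sum_{i,j}(u_iu_j^\top+u_ju_i^\top)^2=\frac{d+1}aI .
\]
So $\E K^2\preceq\mu I$ with $\mu=1+(d+1)/a$. For $y\ge0$ we have $2y-3y^2+y^4=y(y-1)^2(y+2)\ge0$. Applying this to the eigenvalues of $(K/\mu)^{1/2}$ gives
\[
\E K^{1/2}\succeq\frac{3\,\E K}{2\mu^{1/2}}-\frac{\E K^2}{2\mu^{3/2}}\succeq\mu^{-1/2}I .
\]
The lemma follows from $\nuc{\Phi X}=\nuc{K^{1/2}\Sigma}\ge\tr(K^{1/2}\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
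Lines 1, 2, 6 and 7 take $O(mn)$ operations. The two fast Walsh transforms take $O(abr\log 2r)=O(mn)$. The SVDs take $O(rab^2)=O(mb^2)$.

Define the block rows $\Phi_j=[\chi_j(s)I_a]_s\,\Pi_1$ and $\Psi_j=[\chi_j(t)I_b]_t\,\Pi_2$. Since $\chi_j(s)\chi_j(t)=\chi_j(s+t)$,
\[
G_j=\frac1r\Phi_jG\Psi_j^\top,\qquad D=\frac1r\sum_j\Phi_j^\top O_j\Psi_j .
\]
Stacking the matrices $\Phi_j/\sqrt r$ gives an orthogonal matrix, and likewise for $\Psi_j/\sqrt r$. In these bases $D$ is block diagonal with blocks $O_j$. Hence $\op D\le1$, and $D$ is a sum of $r$ tiles of size $ab$ and width $b$ with orthogonal output spaces. Their total price is $mb^{\gamma-1}$.

Moreover, $\ip GD=\sum_j\nuc{G_j}$. For each $j$, the signs $\chi_j$ can be absorbed into $\Pi_1$ and $\Pi_2$. So $(\Phi_j,\Psi_j)$ is distributed as a pair $(\Phi,\Psi)$ of independent balanced sketches, and
\[
\E\ip GD=\E\nuc{\Phi G\Psi^\top}.
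\]
The matrix $G\Psi^\top$ has rank at most $b\le a$. By Lemma~\ref{lem:sketch}, applied conditionally on $\Psi$, the right side is at least $3^{-1/2}\,\E\nuc{G\Psi^\top}$. Projecting onto the leading $d$ left singular vectors of $G$ gives $\nuc{G\Psi^\top}\ge\nuc{G^{(d)}\Psi^\top}$. Now apply Lemma~\ref{lem:sketch} to $\Psi$ and $(G^{(d)})^\top$, and use $1+(d+1)/b\le3d/b$.
\end{proof}

\paragraph{Replacing the SVDs by products.}
For $G_j\ne0$, start from $O=G_j/\|G_j\|_F$ and iterate $O\leftarrow\frac12(3O-OO^\top O)$. Singular vectors are preserved, and each singular value $x\in[0,1]$ moves to a point of $[x,1]$. If $x\le\frac12$, it grows by a factor of at least $11/8$. After $O(\log2b)$ iterations, every singular value of $G_j$ above $\|G_j\|_F/(2b)$ has therefore been mapped into $[\frac12,1]$. The others sum to at most $\frac12\nuc{G_j}$. Hence $\op O\le1$ and $\ip{G_j}O\ge\frac14\nuc{G_j}$.

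\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $(B_i)$ be an orthonormal basis of the output space. The matrices $Z$ and $\Gamma$ are independent and centered, and each has identity covariance on $\R^{m\times n}$. So $\E\sum_i\ip{B_i}{Z-\Gamma}^2\le2w$, and Cauchy--Schwarz gives the second bound.

For the first bound, we claim that $B_i=B_i'+B_i''$ with
\begin{equation}\label{eq:split}
\sum_iB_i'B_i'^\top\preceq bI_m,\qquad\sum_iB_i''^\top B_i''\preceq bI_n .
\end{equation}
Let $P$ be an orthogonal projection of rank at most $b$, and let $(u_t)$ be an orthonormal basis of its range. Bessel's inequality gives
\[
\sum_i\|PB_iy\|^2=\sum_t\sum_i\ip{B_i}{u_ty^\top}^2\le b\|y\|^2 ,
\]
so $B_i''=PB_i$ satisfies the second inequality in \eqref{eq:split}. If all columns lie in the range of such a $P$, take $B_i'=0$. The case of a common row space is the transpose of this one. If the output space has dimension at most $b^2$, then $\sum_iB_iB_i^\top$ has trace at most $b^2$. Let $P$ be its spectral projection for eigenvalues above $b$. This has rank at most $b$, and $B_i'=(I-P)B_i$ satisfies the first inequality. This proves the claim.

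Represent the linear functionals by at most $p$ orthonormal matrices $A_l$. Write $F=\sum_if_iB_i$, where each $f_i$ is a function of $(\ip{A_l}{Z+\Gamma})_l$. By density in $L^2$, we may take the $f_i$ smooth and compactly supported. Let $x_s,y_s$ be the columns of $X,Y$, so that $\ip B\Gamma=k^{-1/2}\sum_sx_s^\top By_s$. Gaussian integration by parts in $Z$, in $X$ and in $Y$ gives, respectively,
\begin{align*}
\E\,\ip{B_i}Zf_i&=\sum_l\ip{B_i}{A_l}\,\E\,\partial_lf_i,\\
\E\,\ip{B_i'}\Gamma f_i&=\sum_l\E\Big[\frac1k\sum_sy_s^\top B_i'^\top A_ly_s\;\partial_lf_i\Big],\\
\E\,\ip{B_i''}\Gamma f_i&=\sum_l\E\Big[\frac1k\sum_sx_s^\top B_i''A_l^\top x_s\;\partial_lf_i\Big].
\end{align*}
Thus $\E\ip F{\Gamma-Z}=\E\sum_{i,l}\Theta_{il}\,\partial_lf_i$, where
\[
\Theta_{il}=\frac1k\sum_s\big(y_s^\top B_i'^\top A_ly_s+x_s^\top B_i''A_l^\top x_s\big)-\ip{B_i}{A_l}.
\]
The vector $z=(\ip{A_l}Z)_l$ is standard Gaussian and independent of $(X,Y)$. One more integration by parts, in $z$, removes the derivatives:
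\[
\big|\E\ip F{\Gamma-Z}\big|=\Big|\E\sum_if_i\,(\Theta z)_i\Big|\le\big(\E\|F\|_F^2\big)^{1/2}\big(\E\|\Theta\|_F^2\big)^{1/2}.
\]
Each $\Theta_{il}$ has mean zero, and a standard Gaussian vector $y$ satisfies $\operatorname{Var}(y^\top Ny)\le2\|N\|_F^2$. By \eqref{eq:split},
\[
\E\|\Theta\|_F^2\le\frac2k\sum_{l}\sum_i\big(\|B_i'^\top A_l\|_F^2+\|B_i''A_l^\top\|_F^2\big)\le\frac{4pb}k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\Gamma=XY^\top/\sqrt k$ and $\bar\nu^2=\E\nu(G)^2$. Then $\E\|D\|_F^2\le n\bar\nu^2$.

\emph{Step 1: conditioning on the products.}
We maintain a $\sigma$-field $\mathcal F$ that determines the seed and all answers so far. We also maintain $\mathcal F$-measurable orthogonal projections $P,Q,R$ on $\R^m,\R^n,\R^{k+M}$ with two properties.
\begin{itemize}
\item[(i)] $Z-PZQ$, $X(I-R)$ and $Y(I-R)$ are $\mathcal F$-measurable.
\item[(ii)] Given $\mathcal F$, the matrices $PZQ$, $XR$ and $YR$ are independent standard Gaussian elements of the spaces $\{A:A=PAQ\}$, $\{A:A=PAR\}$ and $\{A:A=QAR\}$.
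\end{itemize}
Initially $\mathcal F$ is generated by the seed, and the three projections are identities. Put $Z_0=Z-PZQ$ and $\Gamma_0=X(I-R)Y^\top/\sqrt k$.

Consider a query $Gx$. If $Qx=0$, the answer is $(Z_0+\Gamma_0)x$ and nothing needs to change. Otherwise let $u=Qx/\|Qx\|$ and $v=RY^\top u$. Then
\[
Gx=(Z_0+\Gamma_0)x+\|Qx\|\big(PZu+Xv/\sqrt k\big).
\]
First adjoin $PZu$ and $v$ to $\mathcal F$, and set $Q^+=Q-uu^\top$. Orthogonal components of a standard Gaussian are independent, so $PZQ^+$, $XR$ and $Q^+YR$ remain independent standard Gaussians on their spaces.

Almost surely $v\ne0$. Put $e=v/\|v\|$ and $R^+=R-ee^\top$, and adjoin $Xe$ and $Q^+Ye$ to $\mathcal F$. The answer is now determined, and so is $Ye=Q^+Ye+\|v\|u$. Also $u^\top YR^+=v^\top R^+=0$, so $YR^+=Q^+YR^+$. Hence (i) and (ii) hold for $P,Q^+,R^+$. A query $G^\top y$ is treated symmetrically.

After all queries, the coranks of $P$ and $Q$ sum to at most $M$, and $R$ has rank at least $k$. Reduce this rank to $k$ by revealing $Xe$ and $Ye$ for further orthonormal vectors $e$ in its range. Conditionally on $\mathcal F$, we may then represent
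\[
Z=Z_0+PZ'Q,\qquad\Gamma=\Gamma_0+P\Gamma'Q,
\]
where $(Z',\Gamma')$ has the distribution in Lemma~\ref{lem:stein}. In particular $Z_0=\E[Z\mid\mathcal F]$ and $\Gamma_0=\E[\Gamma\mid\mathcal F]$. We decompose
\begin{equation}\label{eq:three}
G=Z_0+(2\Gamma-\Gamma_0)+P(Z'-\Gamma')Q .
\end{equation}

\emph{Step 2: the first two terms.}
We have $\E\|Z_0\|_F^2=mn-\E[\tr P\,\tr Q]\le mM\le mk$. Therefore $\E\ip D{Z_0}\le\sqrt{kmn}\,\bar\nu$.

Let $\Pi$ project onto the column space of $Y$. Its rank is at most $2k$, and $2\Gamma-\Gamma_0=(2\Gamma-\Gamma_0)\Pi$. The seed is independent of $(X,Y,Z)$, so $\E\|D\Pi\|_F^2\le2k\bar\nu^2$. Moreover,
\[
\E\|2\Gamma-\Gamma_0\|_F^2=\E\|\Gamma_0\|_F^2+4\,\E\|\Gamma-\Gamma_0\|_F^2\le4\,\E\|\Gamma\|_F^2\le8mn .
\]
Therefore $\E\ip D{2\Gamma-\Gamma_0}\le4\sqrt{kmn}\,\bar\nu$.

\emph{Step 3: the last term.}
Condition on $\mathcal F$, which fixes $\Lambda$ and the tiles. Let tile $j$ have size $w_j$ and width $b_j$, and let $D_j$ be the orthogonal projection of $D$ onto $\mathcal V_j$. The remainder $D-\sum_jD_j$ is affine in $Z'+\Gamma'$. It contributes nothing, because $Z'-\Gamma'$ is centered and uncorrelated with $Z'+\Gamma'$.

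The matrix $D_j$ depends on at most $2w_j$ linear functionals of $Z'+\Gamma'$: at most $w_j$ through $\phi_j$, and at most $w_j$ through $\Lambda$. The space $P\mathcal V_jQ$ has dimension at most $w_j$ and width at most $b_j$. So Lemma~\ref{lem:stein} applies to $PD_jQ$, with constant
\[
\min\{8w_jb_j/k,\,2w_j\}\le8w_j(b_j/k)^{\gamma-2}.
\]
These constants sum to at most $8Tk^{2-\gamma}\le8mk$. By orthogonality, $\sum_j\|PD_jQ\|_F^2\le\|D\|_F^2$. Applying Cauchy--Schwarz over $j$ and then averaging over $\mathcal F$ gives
\[
\E\ip D{P(Z'-\Gamma')Q}\le\sqrt{8kmn}\,\bar\nu .
\]
The three terms of \eqref{eq:three} contribute at most $(1+4+\sqrt8)\sqrt{kmn}\,\bar\nu\le8\sqrt{kmn}\,\bar\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G$ be as in Lemma~\ref{lem:key}. Put $s=n\sqrt{m/3}$, $\kappa=k/n$ and $g(G)=\E[\ip GD\mid G]$. The lemma says that
\begin{equation}\label{eq:key}
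\E g\le\sqrt{192\kappa}\;s\,\bar\nu .
\end{equation}
Since $\E\tr\big((Z^\top Z)^2\big)=mn(m+n+1)$, H\"older's inequality gives
\[
\E\nuc Z\ge\frac{(mn)^{3/2}}{\sqrt{mn(m+n+1)}}\ge s .
\]
By the symmetry of $Z$ and the triangle inequality, $\E[\nuc G\mid\Gamma]\ge s$.

(a) A rule of quality $q\ge0$ has $\bar\nu\le1$ and $\E g\ge qs$. By \eqref{eq:key}, $q\le\sqrt{192\kappa}\le14\sqrt\kappa$.

(b) The nuclear norm is $\sqrt n$-Lipschitz in the Frobenius norm. The Gaussian Poincar\'e inequality, applied conditionally on $\Gamma$, therefore gives
\begin{equation}\label{eq:conc}
\E(s-\nuc G)_+\le\sqrt n\le\sqrt3\,s/n .
\end{equation}
Also $\E\nuc G\le(n\,\E\|G\|_F^2)^{1/2}\le3s$. As $n\ge16$, Markov's inequality shows that the event
\[
\mathcal E=\{s/2\le\nuc G\le12s\}
\]
has probability at least $\frac12$.

For any matrix $G$ and unit vector $u$, the loss $\ip GW+\frac12\|Wu\|^2$ obeys \eqref{eq:smooth} and has gradient $G$ at zero. Safety thus implies
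\begin{equation}\label{eq:safe}
\op{\E[\Delta^\top\Delta\mid G]}\le2\,\E[\ip G\Delta\mid G].
\end{equation}
In particular $g\ge0$. We also have $g\le\nu\nuc G$, since $\op{\E[D\mid G]}\le\nu$.

Suppose first that $\Delta=D$. Then \eqref{eq:safe} reads $\nu^2\le2g$, so $\nu\le2\nuc G$ and $\bar\nu<\infty$. Substituting $\bar\nu^2\le2\,\E g$ into \eqref{eq:key} gives $\E g\le384\kappa s^2$.

Suppose instead that $\Delta=\nuc GD$. Then $\nuc G\,\nu^2\le2g$, so $\nu\le2$ almost surely. By \eqref{eq:conc},
\[
s\bar\nu^2\le2\,\E g+4\,\E(s-\nuc G)_+\le2\,\E g+7\kappa s .
\]
By \eqref{eq:key}, the number $x=\E g/(\kappa s)$ satisfies $x^2\le192(2x+7)$. Hence $\E g\le388\kappa s$.

In either case, some $G$ in $\mathcal E$ has $g(G)\le2\,\E g$. For this fixed matrix, $\E\ip G\Delta=O(\kappa s^2)$. Now run the same argument for the step $G\mapsto\Delta(\lambda G)/\lambda$ with $\lambda=2\epsilon/s$. It is an $(M,T)$-method of the same kind, and it satisfies \eqref{eq:safe}. Scaling back, we obtain a fixed matrix $G$ for which the original method has
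\[
\epsilon\le\nuc G\le24\epsilon,\qquad0\le\E\ip G\Delta\le C\kappa\epsilon^2,
\]
with an absolute constant $C$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(t/\delta+3/2)_+\}$. This function is convex, its minimum is $-\delta$, and $\psi'$ is $1/\delta$-Lipschitz. Let $\loss(W)=\psi(\ip G{W-W_0})$. Its initial gap is $\delta$, and it obeys \eqref{eq:smooth} because $\nuc G^2\le576\epsilon^2\le\delta$.

Let $\tau'$ be the first $t$ with $\ip G{W_0-W_t}>\delta/2$. Before time $\tau'$ the gradient equals $G$. Hence $\tau\ge\tau'$, and until then the steps are independent copies of $\Delta(G)$. If $\E\tau'=\infty$, there is nothing to prove. Otherwise Wald's identity gives $C\kappa\epsilon^2\,\E\tau'\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bounds, apply Theorem~\ref{thm:lower} with $k=\lceil k_*\rceil$. When $k_*=n$ this is legitimate because every rule is also a $(0,mn^{\gamma-1})$-rule, with the whole matrix as one tile.

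If $T\ge m$, Theorem~\ref{thm:fold} applies with the largest power of two $b\le\min\{n,(T/m)^{1/(\gamma-1)}\}$. If $M\ge12$, Proposition~\ref{prop:lowrank}(b) applies with $\ell=\min\{\lfloor M/6\rfloor,n/2\}$. The better of the available rules has quality $q=\Omega(\sqrt{k_*/n})$. By Lemma~\ref{lem:descent}, the step $\nuc G\,(qD)$ defines a safe $(M,T)$-method with the stated number of iterations.
\end{proof}

\end{document}
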